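\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Thm}{Theorem.}[section]
\newtheorem{Pro}{Proposition.}[section]
\newtheorem{Def}{Definition.}[section]
\theorembodyfont{\rm}
\newtheorem{Rem}{Remark.}[section]

\begin{document}

\begin{center}
{\bfseries\Large A martingale-free convergence proof\\
for a Robbins--Monro type algorithm\\[1mm]
minimizing generalized conic functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
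\end{center}

\begin{abstract}
We give a short, self-contained proof of the theorem of Barczy, Nagy, Nosz\'aly and Vincze that their stochastic algorithm converges almost surely and in $L^q$ to the global minimizer of a generalized conic function.
The proof rests on one pathwise inequality, and it needs no martingales, conditional expectations or convex analysis.
\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on a compact body $K\subset\RR^2$.
The generalized conic function $F_{K,\mu}$ assigns to a point of the plane its expected taxicab distance from a random point with law $\mu$.
For the uniform distribution it was introduced by Vincze and Nagy \cite{VinNag} as a tool of geometric tomography; see also their survey \cite{VinNag2}.
Barczy et al.\ \cite{BNNV} treated general measures, and proposed to minimize $F_{K,\mu}$ by drawing independent points from $\mu$ and moving each coordinate of the current position by $t_k$ towards the $k$-th point.
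Their main result \cite[Theorem 3.2]{BNNV} is that this algorithm converges almost surely and in $L^q$ to the unique global minimizer.

The proof in \cite{BNNV} establishes the convexity, growth and differentiability of $F_{K,\mu}$, expresses the conditional mean of a step through the gradient, and then quotes a general Robbins--Monro theorem from Bouleau and L\'epingle \cite[Chapter 2, Theorem B.5.1]{BouLep}, which depends on supermartingale convergence.
One can shorten this by noting that each coordinate follows the quantile recursion of Robbins and Monro \cite{RobMon}.
Almost sure convergence of that recursion is classical, see, e.g., Duflo \cite[Section 1.4]{Duf}.
However, the standard proofs still call on a convergence theorem of martingale type.
It is applied either to the accumulated noise, as in Blum \cite{Blu} and Derman and Sacks \cite{DerSac}, or to the squared error, as in Gladyshev \cite{Gla} and Robbins and Siegmund \cite{RobSie}.

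In Section \ref{Section_conic} we identify the minimizer as the point whose coordinates are the medians of the marginals of $\mu$.
In Section \ref{Section_alg} we prove the convergence theorem, see Theorem \ref{Thm_main}, and deduce the convergence of the function values, see Theorem \ref{Thm_values}.
The idea is to follow the excess of a coordinate over a fixed level \emph{different from} the median.
Beyond that level the true step can be compared with a biased coin toss which is independent of the past.
This gives inequality \eqref{key}, which we use twice: its expectation shows that a series of non-negative terms converges, and along each path it bounds the growth of the squared excess by the tails of that series.
From probability theory we need only Fubini's theorem, monotone and bounded convergence, and the product rule for the mean of independent variables.
Two hypotheses of \cite{BNNV}, that the marginals have no atoms and that the step sizes decrease, are not used.

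Several ingredients have precedents.
Summing the increments of a mean square is the method of Robbins and Monro \cite{RobMon}, and truncating the error at a fixed level is an old device, see Dvoretzky \cite{Dvo}.
Closest to our last step is a lemma of Alber, Iusem and Solodov \cite[Proposition 2]{AlbIusSol}: non-negative numbers $b_k$ tend to zero if $\sum t_k=\infty$, $\sum t_kb_k<\infty$ and $|b_{k+1}-b_k|=O(t_k)$.
Versions of it were applied to stochastic algorithms by Mairal \cite{Mai}, Orabona \cite{Ora} and Liu and Yuan \cite{LiuYua}.
That lemma could also replace martingale convergence here, if one combined it with the subgradient inequality for $F_{K,\mu}$ and a passage from function values to points.
The comparison with a biased coin makes all three of these steps unnecessary.

\section{Generalized conic functions and their minimizer}\label{Section_conic}

We write $\NN=\{1,2,\ldots\}$, $\ZZ_+=\NN\cup\{0\}$ and $z^+=\max\{z,0\}$.
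A point $x\in\RR^2$ has coordinates $x^{(1)},x^{(2)}$ and Euclidean norm $\Vert x\Vert$.
We put $\sgn(z):=1$ for $z\geq0$ and $\sgn(z):=-1$ for $z<0$, so that $\sgn$ is non-decreasing.
Throughout, $K\subset\RR^2$ is a compact body (a non-empty compact set which is the closure of its interior), $\mu$ is a Borel probability measure on $K$, and $P$ is a $K$-valued random point with law $\mu$.

\begin{Def}{\bf (Barczy et al.\ \cite[Definition 2.2]{BNNV})}
The generalized conic function of $K$ and $\mu$ is
\[
 F_{K,\mu}(x):=\EE|x^{(1)}-P^{(1)}|+\EE|x^{(2)}-P^{(2)}|,\qquad x\in\RR^2.
\]
\end{Def}

We use the following two conditions of \cite{BNNV}:
\begin{align*}
 &\mathbf{(C.1)}\qquad \text{$K$ is connected},\\
 &\mathbf{(C.2)}\qquad \text{$\mu(B\cap K)>0$ for every open disc $B$ centered at a point of $K$}.
\end{align*}
Condition (C.4) of \cite{BNNV} is our standing assumption $\mu(K)=1$.
Their Condition (C.3), that horizontal and vertical lines are $\mu$-null, will not be needed.
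For $i=1,2$, let
\[
 g_i(c):=\EE\sgn(c-P^{(i)})=2\PP(P^{(i)}\leq c)-1,\qquad c\in\RR.
\]

\begin{Pro}\label{Pro_min}
Under Conditions (C.1) and (C.2), there are $m_1,m_2\in\RR$ such that
\begin{equation}\label{sign}
 (c-m_i)\,g_i(c)>0\qquad\text{for all $c\ne m_i$, \ $i=1,2$},
\end{equation}
and $X^*:=(m_1,m_2)$ is the unique global minimizer of $F_{K,\mu}$.
\end{Pro}

\noindent{\bf Proof.}
Suppose that $g_i(a)=g_i(b)=0$ with $a<b$.
Then $\PP(P^{(i)}\leq a)=\PP(P^{(i)}>b)=1/2$, so the open strip $\{x: a<x^{(i)}<b\}$ carries no mass, and $K$ has points on both sides of it.
By (C.1), $K$ meets the strip, which contradicts (C.2).
Thus $g_i$ has at most one zero.
Since it is non-decreasing and runs from $-1$ to $1$, we get \eqref{sign} with $m_i:=\inf\{c:g_i(c)>0\}$.

The identity $|z-p|-|m-p|=\int_m^z\sgn(c-p)\,\dd c$ and Fubini's theorem give
\begin{equation}\label{integral}
 F_{K,\mu}(x)-F_{K,\mu}(X^*)=\sum_{i=1}^2\int_{m_i}^{x^{(i)}}g_i(c)\,\dd c,\qquad x\in\RR^2.
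\end{equation}
By \eqref{sign}, the $i$-th (oriented) integral is positive unless $x^{(i)}=m_i$.
\proofend

\section{The stochastic algorithm for minimizing $F_{K,\mu}$}\label{Section_alg}

Fix positive step sizes $t_k$, $k\in\NN$, with
\[
 \sum_{k=1}^\infty t_k=\infty\qquad\text{and}\qquad\sum_{k=1}^\infty t_k^2<\infty,
\]
and take independent copies $P_k$, $k\in\NN$, of $P$.
The algorithm of Barczy et al.\ \cite[(3.1)]{BNNV} starts from an arbitrary point $X_0=x_0\in K$ and proceeds by
\begin{equation}\label{recursion}
 X_k^{(i)}:=X_{k-1}^{(i)}-t_k\sgn\big(X_{k-1}^{(i)}-P_k^{(i)}\big),\qquad k\in\NN,\quad i=1,2.
\end{equation}

\subsection{Almost sure and $L^q$-convergence of the iterates}

\begin{Thm}\label{Thm_main}
Under Conditions (C.1) and (C.2), the unique global minimizer $X^*$ of $F_{K,\mu}$ satisfies
\[
 \PP\Big(\lim_{n\to\infty}X_n=X^*\Big)=1
 \qquad\text{and}\qquad
 \lim_{n\to\infty}\EE\Vert X_n-X^*\Vert^q=0,\quad q\in\NN.
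\]
\end{Thm}

\noindent{\bf Proof.}
Fix $i\in\{1,2\}$ and a level $c\ne m_i$.
Let $\sigma:=\sgn(c-m_i)$ and
\[
 U_k:=\big(\sigma(X_k^{(i)}-c)\big)^+,\qquad S_k:=\sigma\sgn\big(c-P_k^{(i)}\big).
\]
So $U_k$ is the distance by which $X_k^{(i)}$ lies beyond $c$, as seen from $m_i$.
By \eqref{sign}, the random sign $S_k$ has mean $\delta:=\sigma g_i(c)>0$.
It is independent of $U_{k-1}$, which is a bounded function of $P_1,\ldots,P_{k-1}$.

We have $U_k\leq|U_{k-1}-t_kS_k|$.
If $U_{k-1}=0$, this holds because the step has length $t_k$.
If $U_{k-1}>0$, then $\sigma\sgn(X_{k-1}^{(i)}-P_k^{(i)})\geq S_k$ by the monotonicity of $\sgn$, so \eqref{recursion} gives $\sigma(X_k^{(i)}-c)\leq U_{k-1}-t_kS_k$, and the claim follows again.
Squaring and summing, we obtain
\begin{equation}\label{key}
 U_n^2\leq U_j^2+\sum_{k=j+1}^n\big(t_k^2-2t_kS_kU_{k-1}\big),\qquad 0\leq j<n.
\end{equation}

First take expectations in \eqref{key} with $j=0$.
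Since $U_n^2\geq0$ and $\EE(S_kU_{k-1})=\delta\EE U_{k-1}$, monotone convergence yields
\[
 2\delta\,\EE\sum_{k=1}^\infty t_kU_{k-1}\leq U_0^2+\sum_{k=1}^\infty t_k^2<\infty.
\]
Hence $\sum t_kU_{k-1}<\infty$ for almost every outcome.
Fix such an outcome.
Using \eqref{key} again, now with $|S_k|=1$, we get
\[
 \limsup_{n\to\infty}U_n^2\leq U_j^2+\sum_{k=j+1}^\infty\big(t_k^2+2t_kU_{k-1}\big),\qquad j\in\ZZ_+.
\]
The last sum tends to $0$ as $j\to\infty$, and $\liminf_{j\to\infty}U_j=0$ because $\sum t_kU_{k-1}<\infty=\sum t_k$.
Therefore $U_n\to0$.
Applying this to the countably many levels $c=m_i\pm1/\ell$, $\ell\in\NN$, $i=1,2$, we conclude that $X_n\to X^*$ almost surely.

Finally, choose $r>0$ with $K\subset[-r,r]^2$.
If $|X_{k-1}^{(i)}|\leq r$, then $|X_k^{(i)}|\leq r+t_k$.
Otherwise the step is directed towards $0$, and $|X_k^{(i)}|\leq\max\{|X_{k-1}^{(i)}|,t_k\}$.
By induction, $|X_n^{(i)}|\leq r+\sup_kt_k<\infty$ for all $n$, so bounded convergence gives the convergence in $L^q$.
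\proofend

\begin{Rem}
The choice $c\ne m_i$ is what removes martingale theory from the proof.
It makes the mean of $t_kS_kU_{k-1}$ a fixed positive fraction $\delta$ of the mean of its absolute value.
A bound on the accumulated drift then forces the series in \eqref{key} to converge absolutely, and no cancellation between its terms has to be exploited.
\proofend
\end{Rem}

\begin{Rem}
Conditions (C.1) and (C.2) served only to show that each $g_i$ has at most one zero.
This is true whenever $F_{K,\mu}$ has a unique global minimizer.
Indeed, if $g_i(a)=g_i(b)=0$ with $a<b$, then the computation leading to \eqref{integral} shows that every point of $[a,b]$ minimizes $z\mapsto\EE|z-P^{(i)}|$.
So Theorem \ref{Thm_main} holds for every $K$ and $\mu$ for which the minimizer is unique, including the disconnected examples in \cite[Figure 1]{BNNV}.
Since the coordinates are treated separately, the proof also works in $\RR^d$ for any $d\in\NN$.
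\proofend
\end{Rem}

\subsection{Almost sure and $L^q$-convergence of the function values}

The second convergence result of Barczy et al.\ \cite[Theorem 3.3]{BNNV} is now immediate.

\begin{Thm}\label{Thm_values}
Under Conditions (C.1) and (C.2), $F_{K,\mu}(X_n)\to F_{K,\mu}(X^*)$ as $n\to\infty$, almost surely and in $L^q$ for every $q\in\NN$.
\end{Thm}

\noindent{\bf Proof.}
By \eqref{integral} and $|g_i|\leq1$, we have $|F_{K,\mu}(X_n)-F_{K,\mu}(X^*)|\leq\sqrt2\,\Vert X_n-X^*\Vert$, and Theorem \ref{Thm_main} applies.
\proofend

\end{document}
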